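\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Stackelberg-Nash controllability through the noise]{Global Stackelberg-Nash null controllability for stochastic Allen-Cahn type equations with one distributed leader in the noise}
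\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a leader-follower problem for stochastic parabolic equations with linear gradient terms, bounded measurable coefficients and a dissipative reaction term of order $m>2$, such as $y-y^3$. We prove that Stackelberg-Nash null controllability holds in any time and for any initial state with a single leader, who acts in the diffusion term on the whole domain and has no control in the drift. The number of followers, their control and observation regions and their cost weights are arbitrary. Their targets are bounded and need not decay. For the leader's control that we construct, the followers have exactly one open-loop Nash equilibrium. The proof uses no Carleman estimate. The leader first makes the state so large that the reaction term damps the followers' actions, and then applies a multiplicative noise of singular intensity. We also show that null controllability fails in small time if the leaders leave a ball uncontrolled.
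\end{abstract}

\maketitle

\section{Introduction and the main results}

This paper is concerned with the hierarchical control of stochastic reaction-diffusion equations. Let $T>0$, let $G\subset\mathbb{R}^N$ ($N\geq1$) be a bounded domain with Lipschitz boundary $\Gamma$, and put
$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma.$$
For $i=1,\dots,n$, let $\cO_i$ and $\cO_{i,d}$ be measurable subsets of $G$. We write $\one_{\mathcal{E}}$ for the indicator function of a set $\mathcal{E}$ and $|\mathcal{E}|$ for its Lebesgue measure.

Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\mathbb{P})$, with augmented natural filtration $\{\cF_t\}$. For a Banach space $\mathcal{X}$, the predictable elements of $L^p(\Omega\times(0,T);\mathcal{X})$ form the space $L^p_\cF(0,T;\mathcal{X})$. The continuous adapted processes $X$ with $\E\sup_t|X(t)|_{\mathcal{X}}^2<\infty$ form the space $L^2_\cF(\Omega;C([0,T];\mathcal{X}))$. We denote by $\LL^p$ the space of predictable fields in $L^p(\Omega\times Q)$, by $\|\cdot\|_p$ its norm, and by $|\cdot|_p$ the norm of $L^p(G)$. Set
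$$\cH_i=L^2_\cF(0,T;L^2(\cO_i)),\qquad \cH=\cH_1\times\dots\times\cH_n,\qquad \mathcal{U}=\LL^2\times\LL^2.$$
Elements of $\cH_i$ are extended by zero to $G$.

The state equation is
\begin{equation}\label{state}
\begin{cases}
dy=\Big[\cA y+f(y)+u_1+\displaystyle\sum_{i=1}^n v_i\one_{\cO_i}\Big]dt+[\cB y+u_2]\,dW(t)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }G,
\end{cases}
\end{equation}
where
$$\cA y=\nabla\cdot(A\nabla y)+B_1\cdot\nabla y,\qquad \cB y=a_2y+B_2\cdot\nabla y.$$
Here $y_0\in L^2(G)$, the leaders are $(u_1,u_2)\in\mathcal{U}$, and the followers are $v=(v_1,\dots,v_n)\in\cH$. The following hypotheses are in force throughout.

\begin{enumerate}[(H1)]
\item The coefficients $A$, $B_1$, $B_2$ and $a_2$ are bounded predictable fields, and for some $\nu>0$,
$$2A\xi\cdot\xi-|B_2\cdot\xi|^2\geq2\nu|\xi|^2\qquad\text{for all }\xi\in\mathbb{R}^N.$$
\item The function $f=f(\omega,t,x,s)$ is a predictable field for each $s$ and is of class $C^2$ in $s$. There are constants $m>2$ and $c_0,L>0$ such that, with primes denoting derivatives in $s$,
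$$|f(0)|+|f'(0)|\leq L,\qquad f'(s)\leq L-c_0|s|^{m-1},\qquad |f''(s)|\leq L(1+|s|)^{m-2}.$$
\end{enumerate}
Hypothesis (H1) is the usual stochastic parabolicity condition. Hypothesis (H2) holds for $f(s)=a_1s+P(s)$, where $a_1\in\LL^\infty$ and $P$ is any polynomial of odd degree $m\geq3$ with negative leading coefficient. It also holds for $f(s)=a_1s-|s|^{m-1}s$ with $m>2$.

The function $(s,\tilde s)\mapsto\int_0^1|s+\lambda(\tilde s-s)|^{m-1}d\lambda$ is continuous, homogeneous and positive away from the origin. Hence (H2) gives constants $c_1,C>0$ such that
\begin{equation}\label{slope}
-C(1+|s|+|\tilde s|)^{m-1}\leq\int_0^1f'(s+\lambda(\tilde s-s))\,d\lambda\leq L-c_1(|s|+|\tilde s|)^{m-1}.
\end{equation}
By the theory of monotone equations \cite{Par}, system \eqref{state} has a unique weak solution in
$$\cY=L^2_\cF(\Omega;C([0,T];L^2(G)))\cap L^2_\cF(0,T;H^1_0(G))\cap\LL^{m+1}.$$
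For bounded data this is also \cite[Theorem 1]{NS}. Square integrable data are then reached by approximation, since \eqref{slope} and the energy identity make the approximate solutions a Cauchy sequence in $\cY$.

Given weights $\alpha_i,\beta_i>0$ and targets $y_{i,d}\in\LL^\infty$, the $i$-th follower minimizes
$$J_i(u_1,u_2;v)=\frac{\alpha_i}{2}\,\E\iint_{(0,T)\times\cO_{i,d}}|y-y_{i,d}|^2\,dx\,dt+\frac{\beta_i}{2}\,\E\iint_{(0,T)\times\cO_i}|v_i|^2\,dx\,dt.$$
For $h\in\cH_i$, let $v+h\mathbf{e}_i$ be the element of $\cH$ obtained by adding $h$ to the $i$-th component of $v$. We call $v^\star\in\cH$ a \emph{Nash equilibrium} associated to $(u_1,u_2)$ if
$$J_i(u_1,u_2;v^\star)\leq J_i(u_1,u_2;v^\star+h\mathbf{e}_i)\qquad\text{for all }h\in\cH_i,\quad i=1,\dots,n.$$
The game is open-loop: the leaders announce processes, and these do not change when a follower deviates. The Stackelberg-Nash null controllability problem asks for leaders and an associated equilibrium such that $y(T)=0$ almost surely.

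Oukdach, Boulite, Elgrou and Maniar \cite{OBEM} studied this problem for $f(s)=a_1s$, $A=\mathrm{Id}$ and $n=2$. Their theorem uses two leaders, $u_1$ supported in an open set $\cO$ and $u_2$ acting on all of $G$. It assumes that $\cO_{1,d}=\cO_{2,d}$ meets $\cO$, that the $\beta_i$ are large, and that the targets lie in a space whose weight blows up exponentially at $t=T$. They ask whether one leader is enough, whether the geometric condition can be weakened, whether the targets have to decay, and what happens for locally Lipschitz nonlinearities. For the nonlinearities in (H2), we show that all these restrictions can be removed at once. The leader that can be dropped is $u_1$, rather than $u_2$ as proposed in \cite{OBEM}.

We call a deterministic function $y_T\in H^1_0(G)\cap L^\infty(G)$ \emph{admissible} if $\cA y_T\in L^\infty_\cF(0,T;L^2(G))$. The state $y_T=0$ is always admissible. If $A=\mathrm{Id}$, so is every $y_T\in C_c^2(G)$.

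\begin{thm}\label{main}
Assume \textup{(H1)} and \textup{(H2)}. Let $T>0$, $n\geq1$, the sets $\cO_i$ and $\cO_{i,d}$, the weights $\alpha_i,\beta_i>0$ and the targets $y_{i,d}\in\LL^\infty$ be arbitrary. Then, for every $y_0\in L^2(G)$ and every admissible $y_T$, in particular for $y_T=0$, there exists $\widehat u_2\in\LL^2$ with the following properties.
\begin{enumerate}[1.]
\item There is exactly one Nash equilibrium $v^\star\in\cH$ associated to $(0,\widehat u_2)$. It satisfies
\begin{equation}\label{growth}
J_i(0,\widehat u_2;v^\star+h\mathbf{e}_i)\geq J_i(0,\widehat u_2;v^\star)+\frac{\beta_i}{4}\|h\|_2^2\qquad\text{for all }h\in\cH_i,\quad i=1,\dots,n.
\end{equation}
\item The corresponding solution $\widehat y$ of \eqref{state} satisfies
$$\widehat y(T,\cdot)=y_T\ \text{ in }G,\quad\mathbb{P}\text{-a.s.}$$
\end{enumerate}
\end{thm}

The control $\widehat u_2$ acts on the whole domain, as the second leader does in \cite{OBEM}. The next result shows that it cannot be replaced by localized leaders.

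\begin{thm}\label{neg}
Assume \textup{(H1)} and \textup{(H2)}, let $y_{i,d}\in\LL^\infty$, let $\mathcal{D}\subset G$ be an open ball, and take $y_0=1$. There is $T_0>0$ such that, if $T<T_0$ and $(u_1,u_2)\in\mathcal{U}$ vanishes on $(0,T)\times\mathcal{D}$, then no associated Nash equilibrium gives $y(T)=0$ almost surely. The time $T_0$ depends only on $G$, $\mathcal{D}$, $n$, the weights, the constants in \textup{(H1)--(H2)} and the sup norms of the coefficients and targets.
\end{thm}

\begin{rmk}\label{rmkform}
\begin{enumerate}[1.]
\item Along the equilibrium, the leader has the form
\begin{equation}\label{form}
\widehat u_2=\sigma(t)\phi+k_\eps(t)(\widehat y-y_T)-\cB\widehat y,\qquad k_\eps(t)=\frac{\kappa\,\one_{(T-\eps,T)}(t)}{\sqrt{T-t}},\qquad\kappa^2=\frac{8m^2}{m^2-4}.
\end{equation}
Here $\eps$ is small, $\phi$ is a positive function on $G$, and the scalar process $\sigma$ produces finitely many large kicks of random sign before time $T-\eps$. The kicks keep $|\widehat y|$ large, so that $f'(\widehat y)$ is very negative and the followers have little influence, whatever their weights. The singular gain then brings the state to $y_T$, and the dissipation keeps its cost finite.
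\item The followers' costs are not assumed convex. Their first order conditions therefore do not suffice to define an equilibrium, and global optimality is part of what has to be proved.
\item Theorem \ref{main} does not contain the linear result of \cite{OBEM}. Its conclusion is false for $f=0$; see Section \ref{sec5}.
\end{enumerate}
\end{rmk}

Hierarchical control of evolution equations goes back to Lions \cite{Lions}, and Nash followers were considered by D\'iaz and Lions \cite{DL}. Exact controllability results for deterministic parabolic equations are due to Araruna, Fern\'andez-Cara and Santos \cite{AFS}, with weaker geometric conditions in \cite{AFGS}. The semilinear results of \cite{AFS} concern globally Lipschitz nonlinearities and large $\beta_i$; a recent local result for a quasilinear equation is \cite{Loli}. In the stochastic setting, the approach of \cite{OBEM} has also been developed for dynamic boundary conditions, coupled systems and abstract equations \cite{OBEM2,EO1,EO2}, all of them linear.

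Without followers, null controllability with two controls was proved by Tang and Zhang \cite{TZ}; see \cite{LW2} for a different method. It was extended to globally Lipschitz nonlinearities by Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP}. For polynomial nonlinearities and a drift control, the same authors obtained a result for small data that holds with probability close to one \cite{HLP2}. One localized drift control suffices for several classes of noise \cite{Lu,LW1,HP}, but Huang and Liu \cite{HL} have shown that it can fail for a linear equation with smooth coefficients. We know of no earlier global Stackelberg-Nash null controllability theorem for a stochastic equation with polynomial nonlinearity.

Several of our ideas have precedents. The use of moments of order less than one comes from stabilization by multiplicative noise \cite{Kh,CLM}. Hairer, Ryser and Weber \cite{HRW} showed that a cubic term can turn large fluctuations into damping. Noise has been used to restore uniqueness of equilibria in mean field games \cite{Del}, by a different mechanism. Travelling along a large trajectory in order to improve the linearized equation is in the spirit of Coron's return method \cite{Cor}. The proof of Theorem \ref{neg} adapts the localized energy estimate behind the classical deterministic obstruction; see \cite{FZ} and the references there.

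Section \ref{sec2} characterizes Nash equilibria and gives a criterion for their existence and uniqueness. Section \ref{sec3} studies the closed-loop equation defined by \eqref{form}. The two theorems are proved in Section \ref{sec4}, and Section \ref{sec5} discusses their limits.

\section{Nash equilibria}\label{sec2}

In this section, $C$ and $c$ denote positive constants which may depend on $G$, $T$, $n$, the weights, the constants in (H1)--(H2), the sup norms of the coefficients and targets, and the Lebesgue exponent in use. They do not depend on $y_0$, on the controls, or on the parameter $\eps$. We fix the exponents
$$\ell=\frac{m+1}{m},\qquad\chi=1+\frac1N,\qquad\gamma=\frac1{4(m-1)},\qquad r=\max\Big\{\frac{2(N+1)}{\gamma},\frac{m-1}{m-2}\Big\},\qquad q=\frac r{r-1}.$$
Then $1<q\leq\min\{\ell,m-1\}$ and $H^1_0(G)\subset L^{2\chi}(G)$. We also fix $p_0\in(1,2)$ so close to $1$ that
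\begin{equation}\label{p0}
(m-2)p_0\leq m-\tfrac32,\qquad p_0(p_0-1)\kappa^2\leq\gamma.
\end{equation}

\subsection{The linearized equation}
We shall use It\^o's formula in the following form.

\begin{lm}\label{ito}
Let $s\geq2$, $F\in(\LL^2)^N$, $H\in\LL^2$ and $h\in\LL^{s/(s-1)}$. Suppose that $\eta\in L^2_\cF(0,T;H^1_0(G))\cap\LL^s$ satisfies $d\eta=(\nabla\cdot F+h)\,dt+H\,dW(t)$, with $\eta(0)\in L^2(G)$. Then $\eta$ has a version in $L^2_\cF(\Omega;C([0,T];L^2(G)))$. Let $\Psi\in C^2(\mathbb{R})$ have bounded second derivative. If either $\psi=1$ and $\Psi'(0)=0$, or $\psi\in C_c^\infty(G)$, then
$$d\int_G\psi\Psi(\eta)\,dx=\int_G\Big[-F\cdot\nabla\big(\psi\Psi'(\eta)\big)+\psi\Psi'(\eta)h+\frac\psi2\Psi''(\eta)H^2\Big]dx\,dt+\int_G\psi\Psi'(\eta)H\,dx\,dW(t),$$
and the stochastic integral is a martingale.
\end{lm}

\begin{proof}
The first assertion is part of It\^o's formula for $|\eta|_2^2$; see \cite{Par,GS}. Put $\eta_\delta=e^{\delta\Delta}\eta$, where $\Delta$ is the Dirichlet Laplacian. For almost every $x$, $\eta_\delta(\cdot,x)$ is a real It\^o process. Apply the scalar formula to it, multiply by $\psi$ and integrate over $G$. The semigroup is strongly continuous on $H_0^1(G)$, on $H^{-1}(G)$ and on $L^p(G)$ for $1\le p<\infty$. Hence, as $\delta\to0$, the regularized data converge in their respective spaces, and $\psi\Psi'(\eta_\delta)\to\psi\Psi'(\eta)$ in $L^2_\cF(0,T;H^1_0(G))\cap\LL^s$. The formula follows. The square root of the quadratic variation is at most a constant times $(1+\sup_t|\eta|_2)(\int_0^T|H|_2^2\,dt)^{1/2}$, which is integrable.
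\end{proof}

Let $b\in\LL^{(m+1)/(m-1)}$ satisfy $b\leq L$, and let $h\in\LL^\ell$. Consider
\begin{equation}\label{lin}
d\eta=[\cA\eta+b\eta+h]\,dt+\cN\eta\,dW(t)\ \text{ in }Q,\qquad\eta=0\ \text{ on }\Sigma,\qquad\eta(0)=0,
\end{equation}
where either $\cN=\cB$, or $\cN$ is multiplication by the function $k_\eps$ of \eqref{form}. Note that $b\eta\in\LL^\ell$ when $\eta\in\cY$. Given $p>1$, we set
$$\rho=1\quad\text{if }\cN=\cB,\qquad\qquad\rho(t)=\exp\Big(-\frac{p(p-1)}2\int_0^tk_\eps^2\,ds\Big)\quad\text{if }\cN=k_\eps.$$

\begin{lm}\label{linest}
Let $\eta\in\cY$ solve \eqref{lin}. The constants below do not depend on $b$.
\begin{enumerate}[1.]
\item If $\cN=\cB$ and $1<p<\infty$, or if $\cN=k_\eps$ and $1<p\leq2$, then
\begin{equation}\label{Lp}
\sup_{t<T}\rho(t)\E|\eta(t)|_p^p+\E\int_0^T\rho\,|\eta|_{p\chi}^p\,dt+\E\int_Q\rho\,(1+|b|)|\eta|^p\,dx\,dt\leq C\|h\|_p^p.
\end{equation}
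\item If $\cN=\cB$, then
\begin{equation}\label{L1}
\E\int_0^T\Big(\int_G(1+|b|)|\eta|^q\,dx\Big)^{1/q}dt\leq C\,\E\int_0^T|h|_q\,dt.
\end{equation}
\end{enumerate}
Moreover, if $\cN=\cB$ and $h\in\LL^\infty$, then \eqref{lin} has a unique solution in $\cY$.
\end{lm}

\begin{proof}
For $R\geq1$, define $\Psi$ and $\Xi$ by
$$\Psi(0)=\Psi'(0)=0,\qquad\Psi''(s)=p(p-1)\min\{|s|^{p-2},R\},\qquad\Xi(s)=\int_0^s\sqrt{\Psi''}.$$
As $R\to\infty$, $\Psi(s)$ increases to $|s|^p$. For $s\ne0$ and $0<\lambda\leq1$, the ratio $\Psi''(\lambda s)/\Psi''(s)$ lies between $1$ and $\lambda^{p-2}$. Therefore $\Psi(s)$, $s\Psi'(s)$, $\Xi(s)^2$ and $s^2\Psi''(s)$ are comparable, with constants depending only on $p$. Together with $|\Psi'(s)|\leq p|s|^{p-1}$, this gives
$$(\Psi')^2\leq C\Psi\Psi'',\qquad|\Psi'|^{p/(p-1)}\leq C\Psi.$$

We apply Lemma \ref{ito} to $S=\int_G\Psi(\eta)\,dx$. If $\cN=\cB$, then by (H1) and Young's inequality,
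$$\Psi''(\eta)\Big[-A\nabla\eta\cdot\nabla\eta+\frac12|\cB\eta|^2\Big]+\Psi'(\eta)B_1\cdot\nabla\eta\leq-\frac\nu4|\nabla\Xi(\eta)|^2+C\Psi(\eta).$$
Since $b\leq2L-|b|$, we also have $b\eta\Psi'(\eta)\leq C\Psi(\eta)-c(1+|b|)\Psi(\eta)$. Put $S_b=\int_G(1+|b|)\Psi(\eta)\,dx$. Sobolev's inequality for $\Xi(\eta)$ and H\"older's inequality for the term containing $h$ yield
\begin{equation}\label{dS}
dS+c\big(|\Psi(\eta)|_\chi+S_b\big)\,dt\leq C\big(S+|h|_pS^{1-1/p}\big)\,dt+d\mathcal{M},
\end{equation}
where $\mathcal{M}$ is the martingale part of $S$. We use $|h|_pS^{1-1/p}\le |h|_p^p+S$, take expectations, apply Gronwall's lemma and let $R\to\infty$. This gives \eqref{Lp}.

If $\cN=k_\eps$, then \eqref{dS} holds with the extra term $\frac{p(p-1)}2k_\eps^2|\eta|_p^p\,dt$ on the right. In the inequality for $d(\rho S)$, this term becomes $\frac{p(p-1)}2k_\eps^2\rho\,(|\eta|_p^p-S)\,dt$. For $p\leq2$ and $t<T$, its integral over $\Omega\times(0,t)$ tends to zero as $R\to\infty$, by dominated convergence. We let $R\to\infty$ first and apply Gronwall's lemma afterwards. Since $\rho\leq1$, we get \eqref{Lp} with a constant independent of $\eps$.

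To prove \eqref{L1}, take $p=q$ and $\delta>0$. The function $s\mapsto(s+\delta)^{1/q}$ is increasing and concave. Hence \eqref{dS}, It\^o's formula and Gronwall's lemma give
$$\sup_t\E(S+\delta)^{1/q}+\E\int_0^T(S+\delta)^{1/q-1}S_b\,dt\leq C\Big(\delta^{1/q}+\E\int_0^T|h|_q\,dt\Big).$$
Distinguishing the cases $S_b\leq S+\delta$ and $S_b>S+\delta$, we see that
$$S_b^{1/q}\leq(S+\delta)^{1/q}+(S+\delta)^{1/q-1}S_b.$$
Letting $\delta\to0$ and $R\to\infty$, we obtain \eqref{L1}.

Uniqueness follows from \eqref{Lp}. For existence, let $\eta_j$ solve \eqref{lin} with the bounded potential $b_j=\max\{b,-j\}$. The energy estimate bounds $\eta_j$ in $L^2_\cF(0,T;H^1_0(G))$. The proof of \eqref{Lp}, with $p=m+1$ and with $s=2$ in Lemma \ref{ito}, bounds $\eta_j$ in $\LL^{m+1}$. A subsequence converges weakly in both spaces to some $\eta$. Since $b_j\to b$ in $\LL^{(m+1)/(m-1)}$, the products $b_j\eta_j$ converge weakly to $b\eta$ in $\LL^\ell$. Thus $\eta$ solves \eqref{lin}, and $\eta\in\cY$ by Lemma \ref{ito}.
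\end{proof}

\subsection{Adjoint states}
Along a state $y$, the adjoint equation of the $i$-th follower is a backward equation with the unbounded potential $f'(y)$. We define its solution by transposition. The important point is that it satisfies a bound which does not involve $y$.

\begin{prop}\label{adj}
For every $y\in\cY$ and every $i$, there is a unique $z_i[y]\in L^\infty_\cF(0,T;L^r(G))$ such that
\begin{equation}\label{dual}
\E\int_Qz_i[y]\,h\,dx\,dt=\alpha_i\,\E\iint_{(0,T)\times\cO_{i,d}}(y-y_{i,d})\,\eta\,dx\,dt
\end{equation}
whenever $h\in\LL^\ell$ and $\eta\in\cY$ solves \eqref{lin} with $b=f'(y)$ and $\cN=\cB$. There is a constant $Z$, independent of $y$ and uniform for $T$ in bounded sets, such that
\begin{equation}\label{zbound}
|z_i[y](t)|_r\leq Z\qquad\text{a.e. in }\Omega\times(0,T).
\end{equation}
Furthermore, for $y,\tilde y\in\cY$,
\begin{equation}\label{zlip}
\|z_i[y]-z_i[\tilde y]\|_{p_0}^{p_0}\leq C\,\cI_{p_0}(y,\tilde y),
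\end{equation}
where
$$\cI_p(y,\tilde y)=\E\int_Q\Big(1+\sum_{j=1}^n|z_j[y]|\Big)^2(1+|y|+|\tilde y|)^{m-3/2}\,|\tilde y-y|^p\,dx\,dt.$$
\end{prop}

\begin{proof}
Put $b=f'(y)$ and $g=\alpha_i(y-y_{i,d})\one_{\cO_{i,d}}$. Since $q\leq m-1$, hypothesis (H2) gives $|g|^q\leq C(1+|b|)$. By H\"older's inequality and \eqref{L1}, every pair $(h,\eta)$ as in the statement satisfies
\begin{equation}\label{func}
\Big|\E\int_Qg\eta\,dx\,dt\Big|\leq Z\,\E\int_0^T|h|_q\,dt.
\end{equation}
The constant $Z$ depends on $T$ only through Gronwall's lemma. Lemma \ref{linest} provides such a pair for each $h\in\LL^\infty$, and $\LL^\infty$ is dense in $L^1_\cF(0,T;L^q(G))$. The dual of this space is $L^\infty_\cF(0,T;L^r(G))$. So there is a unique $z_i[y]$ satisfying \eqref{dual} for bounded $h$, and it obeys \eqref{zbound}. For a general pair, approximate $h$ by bounded fields in $\LL^\ell\subset L^1_\cF(0,T;L^q(G))$ and apply \eqref{func} to the differences.

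Now let $\tilde b$ and $\tilde g$ correspond to $\tilde y$. For $h\in\LL^\infty$, let $\tilde\eta\in\cY$ solve \eqref{lin} with potential $\tilde b$ and $\cN=\cB$. It also solves \eqref{lin} with potential $b$ and source $h+(\tilde b-b)\tilde\eta\in\LL^\ell$. Writing \eqref{dual} for both equations and subtracting, we find
$$\E\int_Q(z_i[y]-z_i[\tilde y])\,h\,dx\,dt=\E\int_Q\big[g-\tilde g+z_i[y](b-\tilde b)\big]\tilde\eta\,dx\,dt.$$
By (H2), the bracket is bounded in absolute value by $C(1+|z_i[y]|)(1+|y|+|\tilde y|)^{m-2}|\tilde y-y|$. By \eqref{p0}, its norm in $\LL^{p_0}$ is at most $C\cI_{p_0}(y,\tilde y)^{1/p_0}$. Finally, \eqref{Lp} gives $\|\tilde\eta\|_{p_0'}\leq C\|h\|_{p_0'}$ for the conjugate exponent $p_0'$. Estimate \eqref{zlip} follows by duality.
\end{proof}

\subsection{Characterization, existence and uniqueness}
The next definition describes the states along which the followers have little influence.

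\begin{df}
Let $0<\eps<\min\{1,T/2\}$. A process $y\in\cY$ is \emph{$\eps$-large} if there is a deterministic measurable set $I\subset(0,T-\eps)$ with $|I|\geq T-2\eps$ such that, for every $t\in I$,
\begin{equation}\label{large}
\big|\{x\in G:\ |y(t,x)|\leq1/\eps\}\big|\leq\eps,\qquad\mathbb{P}\text{-a.s.}
\end{equation}
\end{df}

In the following lemma, only one of the two states has to be $\eps$-large. This is what will allow us to treat arbitrary deviations of the followers.

\begin{lm}\label{key}
Let $y,\tilde y\in\cY$ and $h\in\LL^2$. Suppose that $\eta=\tilde y-y$ satisfies
$$d\eta=[\cA\eta+f(\tilde y)-f(y)+h]\,dt+\cN\eta\,dW(t),\qquad\eta(0)=0.$$
Assume that $\cN=\cB$ and $p\in\{p_0,2\}$, or that $\cN=k_\eps$ and $p=p_0$. Then $\cI_p(y,\tilde y)\leq C\|h\|_p^p$. If moreover $y$ is $\eps$-large, then
\begin{equation}\label{small}
\cI_p(y,\tilde y)\leq C\eps^{\gamma/(N+1)}\|h\|_p^p.
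\end{equation}
\end{lm}

\begin{proof}
Put $w=1+|y|+|\tilde y|$ and $\zeta=1+\sum_j|z_j[y]|$. The process $\eta$ solves \eqref{lin} with $b=\int_0^1f'(y+\lambda\eta)\,d\lambda$. By \eqref{slope}, this potential satisfies the assumptions of Lemma \ref{linest}, and $w^{m-1}\leq C(1+|b|)$. Since $(1-2\gamma)(m-1)=m-\frac32$, H\"older's inequality gives
$$\cI_p(y,\tilde y)\leq\mathbf{I}_1^{1-2\gamma}\,\mathbf{I}_2^{\gamma}\,\mathbf{I}_3^{\gamma},$$
where
$$\mathbf{I}_1=\E\int_Q\rho\,w^{m-1}|\eta|^p\,dx\,dt,\quad\mathbf{I}_2=\E\int_Q\rho\,\zeta^{2/\gamma}|\eta|^p\,dx\,dt,\quad\mathbf{I}_3=\E\int_Q\rho^{1-1/\gamma}|\eta|^p\,dx\,dt.$$
Estimate \eqref{Lp} gives $\mathbf{I}_1\leq C\|h\|_p^p$. Because $2(N+1)/\gamma\leq r$, the bound \eqref{zbound} yields
$$\int_G\zeta^{2/\gamma}|\eta|^p\,dx\leq|\zeta^{2/\gamma}|_{N+1}\,|\eta|_{p\chi}^p\leq C|\eta|^p_{p\chi}.$$
Hence $\mathbf{I}_2\leq C\|h\|_p^p$, again by \eqref{Lp}.

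It remains to estimate $\mathbf{I}_3$. In all cases $\rho=1$ on $(0,T-\eps)$. On $(T-\eps,T)$, either $\rho=1$ or $\rho(t)=((T-t)/\eps)^{p_0(p_0-1)\kappa^2/2}$. Thus \eqref{p0} gives $\rho^{-1/\gamma}\leq(\eps/(T-t))^{1/2}$ there, and so
$$\int_{T-\eps}^T\rho^{-1/\gamma}\,dt\leq2\eps.$$
Using the first term of \eqref{Lp}, we get $\mathbf{I}_3\leq C\|h\|_p^p$. If $y$ is $\eps$-large, the same argument shows that the times outside $I$ contribute at most $C\eps\|h\|_p^p$ to $\mathbf{I}_3$. For $t\in I$, we split $G$ according to \eqref{large} and obtain
$$|\eta(t)|_p^p\leq\eps^{m-1}\int_Gw^{m-1}|\eta|^p\,dx+\eps^{1/(N+1)}|\eta(t)|_{p\chi}^p.$$
By \eqref{Lp}, it follows that $\mathbf{I}_3\leq C\eps^{1/(N+1)}\|h\|_p^p$. This proves \eqref{small}.
\end{proof}

\begin{prop}\label{nash}
There is $\eps_0>0$, independent of $y_0$ and of the controls, with the following property. Let $(u_1,u_2)\in\mathcal{U}$ and $v\in\cH$, and let $y$ solve \eqref{state}.
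\begin{enumerate}[1.]
\item If $v$ is a Nash equilibrium, then
\begin{equation}\label{foc}
v_i=-\frac1{\beta_i}\,z_i[y]\,\one_{\cO_i},\qquad i=1,\dots,n.
\end{equation}
\item If \eqref{foc} holds and $y$ is $\eps$-large for some $\eps\leq\eps_0$, then $v$ is a Nash equilibrium, and it is the only one associated to $(u_1,u_2)$. Moreover, for all $i$ and $h\in\cH_i$,
$$J_i(u_1,u_2;v+h\mathbf{e}_i)\geq J_i(u_1,u_2;v)+\frac{\beta_i}4\|h\|_2^2.$$
\end{enumerate}
\end{prop}

\begin{proof}
We omit $(u_1,u_2)$ from the notation. Let $h\in\cH_i$, let $\tilde y$ be the state for $v+h\mathbf{e}_i$, and put
$$\eta=\tilde y-y,\qquad\mathcal{R}=f(\tilde y)-f(y)-f'(y)\eta\in\LL^\ell.$$
Then $\eta$ solves \eqref{lin} with $b=f'(y)$, $\cN=\cB$ and source $h+\mathcal{R}$. Expanding the squares in $J_i$ and using \eqref{dual}, we obtain the exact identity
\begin{equation}\label{expand}
\begin{aligned}
J_i(v+h\mathbf{e}_i)-J_i(v)={}&\E\int_Q(z_i[y]+\beta_iv_i)\,h\,dx\,dt+\frac{\beta_i}2\|h\|_2^2\\
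&+\frac{\alpha_i}2\|\eta\one_{\cO_{i,d}}\|_2^2+\E\int_Qz_i[y]\,\mathcal{R}\,dx\,dt.
\end{aligned}
\end{equation}
By (H2), $|\mathcal{R}|\leq L(1+|y|+|\tilde y|)^{m-2}\eta^2$. Each term on the second line is therefore at most $C\cI_2(y,\tilde y)$ in absolute value.

By Lemma \ref{key}, the second line is $O(\|h\|_2^2)$. If $v$ is an equilibrium, we replace $h$ by $\lambda h$ and let $\lambda\to0$ from both sides. The linear term must vanish, which is \eqref{foc}.

Assume now that \eqref{foc} holds and that $y$ is $\eps$-large. By \eqref{expand} and \eqref{small},
$$J_i(v+h\mathbf{e}_i)-J_i(v)\geq\Big(\frac{\beta_i}2-C\eps^{\gamma/(N+1)}\Big)\|h\|_2^2\geq\frac{\beta_i}4\|h\|_2^2,$$
provided $\eps_0$ is small. So $v$ is an equilibrium.

Let $\tilde v$ be any equilibrium associated to the same leaders, and let $\tilde y$ now denote its state. By the first part, it satisfies \eqref{foc} with $\tilde y$ in place of $y$. We apply \eqref{zlip}, and then \eqref{small} with $\cN=\cB$, $p=p_0$ and $h=\sum_i(\tilde v_i-v_i)$. This gives
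$$\sum_{i=1}^n\|\tilde v_i-v_i\|_{p_0}^{p_0}\leq C\,\cI_{p_0}(y,\tilde y)\leq C\eps^{\gamma/(N+1)}\sum_{i=1}^n\|\tilde v_i-v_i\|_{p_0}^{p_0}.$$
The sum is finite because $p_0<2$. Hence $\tilde v=v$ if $\eps_0$ is small enough.
\end{proof}

\section{Estimates for the closed-loop equation}\label{sec3}

Throughout this section we fix $y_0\in L^2(G)$, an admissible $y_T$, a number $K>0$ and $0<\eps<\min\{1,T/2\}$. Constants may now depend on these data as well. We also fix $\phi\in H^1_0(G)\cap L^\infty(G)$ with $\phi>0$ in $G$; a convergent series of nonnegative bump functions will do. Let
$$\mathcal{G}_K=\{g\in\LL^2:\ |g(t)|_2\leq K\ \text{a.e. in }\Omega\times(0,T)\}.$$
For $g\in\mathcal{G}_K$ and for $\sigma\in L^2_\cF(0,T;\mathbb{R})$ vanishing on $(T-\eps,T)$, consider
\begin{equation}\label{closed}
\begin{cases}
dy=[\cA y+f(y)+g]\,dt+[\sigma(t)\phi+k_\eps(t)(y-y_T)]\,dW(t)&\text{in }Q,\\
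y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }G.
\end{cases}
\end{equation}
On each interval $[0,T']$ with $T'<T$, this is an equation of the form \eqref{state} with $a_2=k_\eps$ and $B_2=0$. It therefore has a unique solution on $[0,T)$.

We first show that the singular gain steers the state to $y_T$ at a finite cost.

\begin{prop}\label{final}
For all such $g$ and $\sigma$, the solution of \eqref{closed} extends to an element of $\cY$, and
$$k_\eps(y-y_T)\in\LL^2,\qquad y(T)=y_T\quad\mathbb{P}\text{-a.s.}$$
\end{prop}

\begin{proof}
We work on $(T-\eps,T)$ and put
$$\tau=T-t,\qquad k=k_\eps(t)=\kappa\tau^{-1/2},\qquad\bar y=y-y_T,\qquad Y=|\bar y|_2^2,\qquad\theta=\frac12+\frac1m.$$
Then $2/m<\theta<1$ and $\theta(1-\theta)\kappa^2=2$. By (H1), \eqref{slope} and the admissibility of $y_T$,
$$2\langle\cA y+f(y)+g,\bar y\rangle\leq-\nu|\nabla\bar y|_2^2+CY^{1/2}+CY-2c_1|\bar y|_{m+1}^{m+1}.$$
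Since $G$ is bounded, $|\bar y|_{m+1}^{m+1}\geq cY^{(m+1)/2}$. By Young's inequality, $CY$ is at most a multiple of $Y^{1/2}$ plus a small multiple of $Y^{(m+1)/2}$. Lemma \ref{ito} thus gives, for some $c_2>0$,
\begin{equation}\label{dY}
dY\leq\big[CY^{1/2}+k^2Y-c_2Y^{(m+1)/2}-\nu|\nabla\bar y|_2^2\big]\,dt+2kY\,dW(t).
\end{equation}
The inequality concerns the drift only. All stochastic integrals below are martingales on compact subintervals of $[T-\eps,T)$.

\emph{Step 1: a low moment decays.} Let $U=Y+\tau^2$. By \eqref{dY} and It\^o's formula, the drift of $U^{\theta/2}$ is at most
$$\frac\theta2\,U^{\theta/2}\Big[CU^{-1/2}+k^2\Big(\frac YU-(2-\theta)\frac{Y^2}{U^2}\Big)\Big].$$
We have $Y/U\leq1$ and $Y^2/U^2\geq1-2\tau^2/U$, so the inner parenthesis is at most $-(1-\theta)+4\tau^2/U$. Using $U\geq\tau^2$ and $\theta(1-\theta)k^2=2/\tau$, we see that the drift is at most
$$-\tau^{-1}U^{\theta/2}+C\tau^{\theta-1}.$$
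Hence the drift of $\tau^{-1}U^{\theta/2}$ is at most $C\tau^{\theta-2}$. Integrating from $T-\eps$ and taking expectations, we obtain $\tau^{-1}\E U^{\theta/2}\le C+C\tau^{\theta-1}$. Since $\tau\le1$,
\begin{equation}\label{low}
\E\,Y(t)^{\theta/2}\leq C\tau^\theta.
\end{equation}

\emph{Step 2: the cost is finite.} Put $a=1+\frac{2-\theta}{m-1}$ and let $X\geq0$. Either $2k^2X^2\leq\frac{c_2}2X^{m+1}$, or $X\leq(4k^2/c_2)^{1/(m-1)}$. In the second case $2k^2X^2\leq C\tau^{-a}X^\theta$. Taking $X=Y^{1/2}$, we get
$$CY^{1/2}+2k^2Y-c_2Y^{(m+1)/2}\leq C'\big(1+\tau^{-a}Y^{\theta/2}\big).$$
Inserting this in \eqref{dY} and using \eqref{low}, we find
$$\E\int_{T-\eps}^T\big(k^2Y+\nu|\nabla\bar y|_2^2\big)\,dt\leq\E\,Y(T-\eps)+C\int_0^\eps(1+\tau^{\theta-a})\,d\tau.$$
The right-hand side is finite, because
$$\theta-a+1=\frac{\theta m-2}{m-1}>0.$$

\emph{Step 3: the final state.} By Step 2, the field $u_2=\sigma\phi+k_\eps(y-y_T)-\cB y$ belongs to $\LL^2$. By uniqueness, $y$ coincides on $[0,T)$ with the solution of \eqref{state} with drift source $g$ and diffusion control $u_2$. Thus $y$ extends to an element of $\cY$, and $t\mapsto\E Y(t)$ is continuous at $T$. Since $\E Y(t)/(T-t)$ is integrable near $T$, we conclude that $\E Y(T)=0$.
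\end{proof}

Next we construct the kicks. It is essential that one process $\sigma$ works for all sources $g$.

\begin{prop}\label{kicks}
There is $\sigma\in L^2_\cF(0,T;\mathbb{R})$, vanishing on $(T-\eps,T)$, such that the solution of \eqref{closed} is $\eps$-large for every $g\in\mathcal{G}_K$.
\end{prop}

\begin{proof}
Let $\Theta\in C^2(\mathbb{R})$ vanish on $(-\infty,0]$ and satisfy $\Theta''(s)=\min\{s,s^{-1/2}\}$ for $s>0$. It is nondecreasing and unbounded, and
\begin{equation}\label{Theta}
0\le\Theta''\leq1,\qquad(\Theta')^2\leq C\Theta\Theta'',\qquad s\Theta'(s)\leq C\Theta(s),\qquad\Theta(s)\leq\tfrac43(s^+)^{3/2}.
\end{equation}
Choose $\phi_0>0$ with $|\{\phi<\phi_0\}|\leq\eps/2$, and then $M>0$ with $\Theta(M\phi_0-1/\eps)\geq4/\eps$. For $e\in\{-1,1\}$, set
$$D_e(t)=\int_G\Theta\big(M\phi-e\,y(t)\big)\,dx.$$
The integrand is at least $4/\eps$ wherever $\phi\geq\phi_0$ and $|y(t)|\leq1/\eps$. Hence
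\begin{equation}\label{Dlarge}
D_e(t)\leq2\quad\Longrightarrow\quad\big|\{x\in G:\ |y(t,x)|\leq1/\eps\}\big|\leq\eps.
\end{equation}

\emph{Step 1: a large state stays large for a fixed time.} Consider a subinterval of $[0,T-\eps]$ on which $\sigma=0$. There the field $\pi=M\phi-ey$ satisfies, almost surely,
$$\partial_t\pi=\cA(\pi-M\phi)-ef(y)-eg.$$
The derivative of $s\mapsto ef(es)$ is at most $L$. Therefore $-ef(y)\leq|f(eM\phi)|+L\pi$ on $\{\pi>0\}$. By Lemma \ref{ito},
\begin{align*}
D_e'\leq\int_G\Big[&-\nu\Theta''(\pi)|\nabla\pi|^2+CM\Theta''(\pi)|\nabla\phi||\nabla\pi|+C\Theta'(\pi)|\nabla\pi|\\
&+\Theta'(\pi)\big(CM|\nabla\phi|+|f(eM\phi)|+|g|+L\pi\big)\Big]dx.
\end{align*}
Young's inequality and \eqref{Theta} give $D_e'\leq C_M(1+D_e)$. The deterministic constant $C_M$ does not depend on $g$, on the size of $y$, or on the earlier values of $\sigma$. Choose an integer $j_*$ so large that $\delta=(T-\eps)/j_*$ satisfies $2\exp(C_M\delta)\leq3$. Then, as long as $\sigma=0$ between $t'$ and $t\le T-\eps$,
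\begin{equation}\label{persist}
D_e(t')\leq1\ \text{ and }\ t'\leq t\leq t'+\delta\quad\Longrightarrow\quad D_e(t)\leq2.
\end{equation}
This holds almost surely for both signs $e$, and so also for a random sign.

\emph{Step 2: one kick.} Put $t_j=j\delta$. Suppose that $j<j_*$, that $\sigma$ has been defined on $[0,t_j]$, and that there is a deterministic $R_j$ with $|y(t_j)|_2\leq R_j$ almost surely for every $g\in\mathcal{G}_K$. For $j=0$ this holds with $R_0=|y_0|_2$.

If $\varrho\in L^2(G)$, $|\varrho|_2\leq R_j+1$ and $\lambda,\mu>0$, then splitting $G$ into $\{\phi<\mu\}$ and $\{\phi\geq\mu\}$ gives
$$\int_G\big((|\varrho|-\lambda\phi)^+\big)^{3/2}dx\leq(R_j+1)^{3/2}|\{\phi<\mu\}|^{1/4}+(R_j+1)^2(\lambda\mu)^{-1/2}.$$
Taking $\mu$ small and then $\lambda$ large, we find $\Lambda_j>M$ such that
\begin{equation}\label{Lambda}
\int_G\Theta\big(|\varrho|-(\Lambda_j-M)\phi\big)\,dx\leq1\qquad\text{whenever }|\varrho|_2\leq R_j+1.
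\end{equation}

Let $0<\delta_j<\min\{\delta,\eps/j_*\}$, to be fixed below, and set
$$e_j=\operatorname{sign}\big(W(t_j+\delta_j)-W(t_j)\big),\qquad\xi(t)=\Lambda_j\,\E[e_j\mid\cF_t]\quad\text{for }t\in[t_j,t_{j+1}].$$
Then $\xi(t_j)=0$, $|\xi|\leq\Lambda_j$, and $\xi=\Lambda_je_j$ on $[t_j+\delta_j,t_{j+1}]$. We define $\sigma$ on $(t_j,t_{j+1}]$ by the martingale representation $\xi(t)=\int_{t_j}^t\sigma\,dW$. It vanishes after $t_j+\delta_j$, and $\E\int_{t_j}^{t_{j+1}}\sigma^2\,dt=\Lambda_j^2$.

On $[t_j,t_{j+1}]$, the field $\varrho=y-\xi\phi$ has no martingale part:
$$\partial_t\varrho=\cA(\varrho+\xi\phi)+f(\varrho+\xi\phi)+g,\qquad\varrho(t_j)=y(t_j).$$
Since $f(\varrho+\xi\phi)\varrho\leq f(\xi\phi)\varrho+L\varrho^2$, we have, almost surely,
\begin{equation}\label{rho}
\frac d{dt}|\varrho|_2^2\leq C|\varrho|_2^2+C_j.
\end{equation}
The deterministic constant $C_j$ depends on $\Lambda_j$, but not on $\delta_j$ or $g$. We now fix $\delta_j$ so small that \eqref{rho} forces $|\varrho(t_j+\delta_j)|_2\leq R_j+1$. At time $t_j+\delta_j$,
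$$M\phi-e_jy=-(\Lambda_j-M)\phi-e_j\varrho\leq|\varrho|-(\Lambda_j-M)\phi.$$
Thus $D_{e_j}(t_j+\delta_j)\leq1$ by \eqref{Lambda}. By \eqref{persist} and \eqref{Dlarge}, property \eqref{large} holds on $[t_j+\delta_j,t_{j+1}]$. Inequality \eqref{rho} also provides a deterministic bound $R_{j+1}$ for $|y(t_{j+1})|_2$, so the construction can be repeated.

After $j_*$ steps, $\sigma$ is defined on $[0,T-\eps]$, and we extend it by zero. The set $I=\bigcup_j(t_j+\delta_j,t_{j+1})$ has measure at least $T-2\eps$, and $y\in\cY$ by Proposition \ref{final}. Hence $y$ is $\eps$-large.
\end{proof}

\section{Controllability results}\label{sec4}

It remains to make the source $g$ in \eqref{closed} equal to the followers' response. We use a contraction in $\LL^{p_0}$. The exponent is taken close to $1$ because the singular gain enters \eqref{Lp} only through the factor $p(p-1)$.

\begin{proof}[Proof of Theorem \ref{main}]
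With $Z$ as in \eqref{zbound}, let
$$\mathcal{K}=\big\{v\in\cH:\ |v_i(t)|_r\leq Z/\beta_i\ \text{a.e. in }\Omega\times(0,T),\ i=1,\dots,n\big\},$$
with the distance
$$\mathbf{d}(v,\tilde v)=\Big(\sum_{i=1}^n\|v_i-\tilde v_i\|_{p_0}^{p_0}\Big)^{1/p_0}.$$
By Fatou's lemma, $(\mathcal{K},\mathbf{d})$ is complete. Since $r\geq2$, there is $K>0$ such that $g_v=\sum_iv_i\one_{\cO_i}$ belongs to $\mathcal{G}_K$ for every $v\in\mathcal{K}$.

Let $0<\eps<\min\{1,T/2,\eps_0\}$, and let $\sigma$ be given by Proposition \ref{kicks}. For $v\in\mathcal{K}$, denote by $y^v$ the solution of \eqref{closed} with $g=g_v$. By Propositions \ref{final} and \ref{kicks}, it belongs to $\cY$, it is $\eps$-large, and $y^v(T)=y_T$. Define
$$\Phi(v)=\Big(-\frac1{\beta_i}\,z_i[y^v]\,\one_{\cO_i}\Big)_{1\leq i\leq n}.$$
Here $z_i[\cdot]$ is the map of Proposition \ref{adj}. It is built with the noise operator $\cB$, which is the one the followers face. By \eqref{zbound}, $\Phi$ maps $\mathcal{K}$ into itself.

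Let $v,\tilde v\in\mathcal{K}$. Since $\sigma$ is the same for both, $\eta=y^{\tilde v}-y^v$ satisfies
$$d\eta=[\cA\eta+f(y^{\tilde v})-f(y^v)+g_{\tilde v}-g_v]\,dt+k_\eps\eta\,dW(t),\qquad\eta(0)=0.$$
From \eqref{zlip} and \eqref{small}, with $\cN=k_\eps$ and $p=p_0$, we deduce that
$$\mathbf{d}(\Phi(v),\Phi(\tilde v))^{p_0}\leq C\,\cI_{p_0}(y^v,y^{\tilde v})\leq C\eps^{\gamma/(N+1)}\,\mathbf{d}(v,\tilde v)^{p_0}.$$
The constant $C$ comes from Section \ref{sec2}, so it depends neither on $\eps$ nor on $\sigma$. We fix $\eps$ so small that $C\eps^{\gamma/(N+1)}<1$. Then $\Phi$ has a fixed point $v^\star\in\mathcal{K}$.

Put $\widehat y=y^{v^\star}$ and define the process $\widehat u_2$ by \eqref{form}. By Proposition \ref{final}, $\widehat u_2\in\LL^2$ and $\widehat y(T)=y_T$ almost surely. By construction, $\widehat y$ is the solution of \eqref{state} for the leaders $(0,\widehat u_2)$ and the followers $v^\star$. The equation $\Phi(v^\star)=v^\star$ is exactly \eqref{foc}, and $\widehat y$ is $\eps$-large with $\eps\leq\eps_0$. Proposition \ref{nash} now shows that $v^\star$ is the unique Nash equilibrium associated to $(0,\widehat u_2)$ and that \eqref{growth} holds.
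\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
Let $T\leq1$. Let $v$ be a Nash equilibrium associated to leaders that vanish on $(0,T)\times\mathcal{D}$, and put $g=\sum_iv_i\one_{\cO_i}$. By \eqref{foc} and \eqref{zbound}, $|g(t)|_2\leq C$ almost everywhere. Here and below, the constants are independent of $T$ and of the leaders.

Fix $\psi\in C_c^\infty(\mathcal{D})$ with $0\leq\psi\leq1$ and $\psi\not\equiv0$. We apply Lemma \ref{ito} with the weight $\psi^6$ and $\Psi(s)=(s-1)^2$. The leaders do not appear, and since $y_0=1$,
\begin{align*}
\E\int_G\psi^6(y(T)-1)^2\,dx=\E\int_Q\Big[&\psi^6\big(|\cB y|^2-2A\nabla y\cdot\nabla y\big)-12\psi^5(y-1)A\nabla y\cdot\nabla\psi\\
&+2\psi^6(y-1)\big(B_1\cdot\nabla y+f(y)+g\big)\Big]dx\,dt.
\end{align*}
We absorb the gradient terms by (H1) and Young's inequality, and use \eqref{slope} with $(s,\tilde s)=(1,y)$. The integrand is then at most
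$$C+g^2+C\psi^4(y-1)^2-2c_1\psi^6|y-1|^{m+1}.$$
Since $2(m+1)>6$, Young's inequality gives $C\psi^4(y-1)^2\leq c_1\psi^6|y-1|^{m+1}+C'$. Therefore
$$\E\int_G\psi^6(y(T)-1)^2\,dx\leq C_*T.$$
If $y(T)=0$ almost surely, the left-hand side equals $\int_G\psi^6\,dx$. This is impossible when $T<T_0:=\min\{1,C_*^{-1}\int_G\psi^6\,dx\}$.
\end{proof}

\section{Further comments and open problems}\label{sec5}

For the equations covered by (H1)--(H2), a distributed control in the diffusion term both steers the state and makes the followers' game uniquely solvable. By Theorem \ref{neg}, a localized drift leader cannot steer every state to zero in small time. We end with the limits of these results.

\begin{itemize}
\item \emph{The nonlinearity is needed.} Take $f=0$, $\cA=\Delta$, $\cB=0$ and $u_1=0$, with one follower, $\cO_1=\cO_{1,d}=G$ and $y_{1,d}=0$. The cost $J_1$ is the sum of a functional of $\E v_1$, in which $u_2$ does not appear, and a functional of $v_1-\E v_1$. At the optimum, $\E y(T)$ is therefore independent of $u_2$. If $y_0$ is a Dirichlet eigenfunction, then $\E y$ is the optimal trajectory of a scalar linear-quadratic problem. It solves a linear homogeneous differential equation, so $\E y(T)\neq0$. In Theorem \ref{main}, the leader acts on the mean through the term $\E f(y)$.

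\item \emph{Other reaction terms.} The condition $m>2$ was used in an essential way twice: for the bound \eqref{zbound}, and for the choice of $\theta\in(2/m,1)$ in Proposition \ref{final}. We do not know whether Theorem \ref{main} holds for $1<m\leq2$. The focusing case $f(s)=s^3$, where a deviation of a follower may cause blow-up, is not covered either.

\item \emph{Other nonlinear terms.} The semilinear problem proposed in \cite{OBEM} also allows a nonlinear noise coefficient and a nonlinear dependence on $\nabla y$. These would add to \eqref{expand} terms involving the martingale part of the adjoint state and $|\nabla\eta|^2$. Our estimates do not control such terms.

\item \emph{The leader's cost.} The control $\widehat u_2$ has finite energy, but we do not claim that it has minimal norm, and the kicks are expensive. The existence of a control of minimal norm, and the behaviour of the least cost as $\beta_i\to0$, remain open.

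\item \emph{Two leaders sharing the domain.} Theorems \ref{main} and \ref{neg} leave open the case where $u_1$ and $u_2$ act on two proper subsets whose union is $G$.
\end{itemize}

\end{document}
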